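# A Uniformly Robust Depth for Curve Data Can Be Free of Two Units of Measurement, but Not of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey's depth is affine invariant, has convex regions and tolerates a fixed fraction of outliers. When Lafaye de Micheaux, Mozharovskyi and Vimond extended it to unparameterized curves, they kept only similarity invariance and left monotonicity aside. We determine how much invariance any depth for such curves can have. Curves are compared in the Fréchet metric, and the invariance group $G$ is any closed linear group with finitely many components. A depth is uniformly robust if, whenever a ball carries all but a fixed fraction of the data, the deepest curves lie in a fixed multiple of that ball.

We prove a dichotomy. Suppose that $G$ acts by similarities on two complementary subspaces, such as time and space, which it may also exchange. Then some $G$-invariant depth is uniformly robust against every fraction of outliers below $1/2$. For every other $G$ and every $n\ge4$, no $G$-invariant depth or equivariant median is uniformly robust against one outlier among $n$ polygonal curves. This rules out shears, separate units for three coordinates, and affine invariance in dimension at least two. We also prove that a $G$-invariant depth can have connected regions and uniformly rank remote curves below the observations if and only if $G$ consists of similarities for some Euclidean norm.

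## 1 Introduction

We characterize the groups under which a robust or monotone depth for curve data can be invariant. A curve datum is a continuous path in $\mathbb R^d$ whose speed has been forgotten, as with a brain fiber or a pen stroke.

The halfspace depth of Tukey (1975) combines three useful features. It does not depend on the coordinate system. It decreases away from its deepest points. Finally, its deepest points lie in every closed ball that carries more than a fraction $d/(d+1)$ of the data (see Donoho and Gasko, 1992). The first two features became postulates in Zuo and Serfling (2000). For curves with a given parametrization, all three remain available at each time separately.

Lafaye de Micheaux, Mozharovskyi and Vimond (2021) extended halfspace depth to unparameterized curves. They registered bundles of brain fibers by matching deepest curves in the Fréchet metric. Their construction uses arc length, and they replace affine invariance by similarity invariance. They do not formulate monotonicity, since two unparameterized curves span no canonical segment.

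Later proposals include the curve stabbing depth of Durocher, Leblanc and Szabados (2023) and the similarity invariant curve band depth of Wang, Leblanc and McNicholas (2026). Depths on metric spaces (Dai and López-Pintado, 2023; Louvet and Paindaveine, 2026) also apply, but they are tied to one metric. This leaves open whether a better construction could recover what Tukey's depth offers for points.

We show that none can, and we find the exact boundary among closed linear groups with finitely many components. The table gives the main cases. Both requirements are uniform over the data and are defined in Section 2.2.

| Invariance required | Uniformly robust | Monotone and discriminating |
|---|---|---|
| Similarities | possible for all $\varepsilon<1/2$ | possible |
| Separate units for two groups of coordinates | possible for all $\varepsilon<1/2$ | impossible |
| Separate units for three groups of coordinates | impossible | impossible |
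| Shears, Galilean boosts, or all invertible linear maps ($d\ge2$) | impossible | impossible |

Thus a uniformly robust median of space-time trajectories can ignore the unit of time and the unit of length. It cannot also ignore the unit of a third recorded quantity, or the velocity of the observer.

Our notion of robustness is the one attained in a single metric by majority balls (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016) and by the geometric median (Minsker, 2015). It is stronger than a positive breakdown point at one fixed clean sample, and we make no impossibility claim about that weaker notion.

Davies and Gather (2005) showed how a group can limit breakdown. Closest to our viewpoint is the work of Chen and Cherapanamjeri (2023) on vector data. They treat affine equivariance as accuracy in many norms at once, and obtain an estimator from Helly's theorem. We prove that, for curves, a Helly-type theorem survives for two units and fails for all other groups in our class. The counterexamples adapt the cyclic ballots of Condorcet (1785). To our knowledge, neither classification was known.

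The paper is organized as follows. Section 2 fixes the setting. Section 3 states the results and defines the depths that attain them. Section 4 describes the underlying examples, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 A Setting for Invariant Depths

### 2.1 Curves and Fréchet Distances

A *path* in a finite-dimensional real vector space $V$ is a continuous map $\beta:[0,1]\to V$. Let $\Gamma$ be the set of continuous nondecreasing surjections of $[0,1]$. Two paths are equivalent if $\beta_1\circ\gamma_1=\beta_2\circ\gamma_2$ for some $\gamma_1,\gamma_2\in\Gamma$. A *curve* is an equivalence class of paths. For a seminorm $N$ on $V$, put
$$d_N(C_1,C_2)=\inf_{\beta_1\in C_1,\ \beta_2\in C_2}\ \max_t N\big(\beta_1(t)-\beta_2(t)\big).$$
Every $\gamma\in\Gamma$ is a uniform limit of increasing homeomorphisms. Hence, for any *fixed* representatives $\beta_1,\beta_2$,
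$$d_N(C_1,C_2)=\inf_\psi\ \max_t N\big(\beta_1(t)-\beta_2(\psi(t))\big),\tag{2.1}$$
where $\psi$ ranges over increasing homeomorphisms. In particular $d_N$ is a pseudometric. Its closed balls are written $B_N(C,r)$, always with $r>0$.

For the Euclidean norm on $\mathbb R^d$ we write $d_{\mathfrak C}$ and $B(C,r)$. The space of curves $(\mathfrak C,d_{\mathfrak C})$ is a complete separable metric space (Lafaye de Micheaux et al., 2021). Linear interpolation of nearly optimal representatives shows that it is a length space.

We write $[v_0,\dots,v_k]$ for the polygonal curve through the listed vertices. A *polygon* is a nonconstant polygonal curve. A curve is *symmetric* if it equals its reversal.

### 2.2 Requirements on a Depth

A *depth* assigns a number $D(C|P)\in[0,1]$ to a curve $C$ and a Borel probability measure $P$ on $\mathfrak C$. Its *regions* are the sets $\{C:D(C|P)\ge\alpha\}$. A sample is identified with its empirical measure. Let $G$ be a subgroup of $GL_d(\mathbb R)$.

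**Invariance.** The depth is *$G$-invariant* if $D(gC|gP)=D(C|P)$ for all $g\in G$.

**Uniform robustness.** It is *$\varepsilon$-robust* if there is $K<\infty$ such that, whenever $P(B(C,r))\ge1-\varepsilon$, some nonempty region of $P$ is contained in $B(C,Kr)$. When deepest curves exist, this says that they lie in $B(C,Kr)$.

**Monotonicity.** It is *monotone* if its regions are connected. This holds as soon as every curve is joined to one fixed deepest curve by a continuous family along which depth does not decrease. No notion of segment has to be chosen.

**Discrimination.** It is *discriminating* if there is $K<\infty$ with the following property. For every finite sample of diameter $\delta>0$, each curve at distance more than $K\delta$ from the sample is strictly less deep than every observation.

For points, Tukey's depth satisfies all four requirements with $G=GL_d(\mathbb R)$, $K=1$ and any $\varepsilon<1/(d+1)$.

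### 2.3 Groups with One or Two Units

**Definition 2.1.** We call $G$ a *two-unit group* if there are a decomposition $\mathbb R^d=V_1\oplus V_2$ and Euclidean norms on $V_1,V_2$ such that every $g\in G$ preserves or exchanges the two summands and is a similarity on each. We allow $V_2=\{0\}$. If this choice is possible, $G$ is a *one-unit group*.

## 3 Invariant Depths for Unparameterized Curves

### 3.1 The Classification

In this subsection $G$ is a closed subgroup of $GL_d(\mathbb R)$ with finitely many connected components. This includes every group defined by polynomial equations.

**Theorem 3.1.**

(i) *If $G$ is a two-unit group, there is a $G$-invariant depth that is $\varepsilon$-robust for all $\varepsilon<1/2$, with one constant $K$. It is translation invariant, upper semicontinuous in the curve, and vanishes at infinity.*

(ii) *Otherwise, for every $n\ge4$, no $G$-invariant depth is $(1/n)$-robust, even on samples of $n$ symmetric polygons.*

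Part (ii) covers every equivariant median, single-valued or with nonempty sets as values, because its indicator function is an invariant depth.

**Theorem 3.2.**

(i) *If $G$ is a one-unit group, there is a monotone and discriminating depth with all the properties in Theorem 3.1(i).*

(ii) *Otherwise, no $G$-invariant depth is both monotone and discriminating, even on samples of two symmetric polygons.*

**Remark 1.** The obstructions come from single matrices. Theorem 3.1(ii) holds for any group containing a matrix that is not diagonalizable over $\mathbb C$, or that has eigenvalues of three distinct moduli. Theorem 3.2(ii) holds with two moduli in place of three. Both apply to depths defined only for rectifiable curves of positive length.

**Remark 2.** Theorems 3.1 and 3.2 remain true if each curve is identified with its reversal.

### 3.2 Depths That Attain the Bounds

Let $V_1\oplus V_2$ be as in Definition 2.1. Changing the Euclidean norm of $\mathbb R^d$ changes only the constants $K$, so we take the sum to be orthogonal, with the given norms. For $a,b>0$ set
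$$N_{a,b}(x,y)=\max\big(|x|/a,\ |y|/b\big),\qquad x\in V_1,\ y\in V_2 .$$
The positive results rest on a centerpoint theorem: one curve is central for all choices of the two units at once.

**Theorem 3.3.** *For every Borel probability measure $P$ on $\mathfrak C$ there is a curve $Z$ such that, for all $N=N_{a,b}$, all curves $C$ and all $r>0$,*
$$P\big(B_N(C,r)\big)>\tfrac12\quad\Longrightarrow\quad d_N(Z,C)\le34\,r .$$

For a norm $N$ define
$$m_N(C)=\inf\{r>0:P(B_N(C,r))>1/2\},\qquad s_N=\inf_C m_N(C).$$
With the convention $0/0=1$, the depth in Theorem 3.1(i) is
$$D_2(C|P)=\inf\big\{s_N/m_N(C):\ N=N_{a,b},\ a,b>0\big\}.\tag{3.1}$$
Its form is borrowed from projection depth (Zuo and Serfling, 2000). We show that its region of level $1/35$ is never empty.

For Theorem 3.2(i), take $V_2=\{0\}$ and let $m,s$ refer to the Euclidean norm. Put $A=\{C:m(C)\le2s\}$ and $O(C)=(d_{\mathfrak C}(C,A)-3s)_+$. For independent $X,X'$ with law $P$, set
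$$D_1(C|P)=E\left[\frac{d_{\mathfrak C}(X,X')}{d_{\mathfrak C}(X,X')+O(C)}\right].\tag{3.2}$$
Neither depth requires moments or rectifiability.

### 3.3 The Size of the Failure

Under affine invariance the error does not shrink with the spread of the clean data.

**Theorem 3.4.** *Let $d\ge2$ and $r>0$, and let $D$ be $GL_d(\mathbb R)$-invariant. The samples below lie in the Euclidean ball of radius $2$ in $\mathbb R^d$.*

(i) *For every $n\ge4$ there is a sample of $n$ polygons, $n-1$ of them in a ball $B(C,r)$, such that every nonempty region contains a curve at distance at least $1/(2n^2)$ from $C$. If $n\le e^{c(d-1)}$, where $c>0$ is an absolute constant, then $1/(2n^2)$ can be replaced by $1/18$.*

(ii) *If $D$ is monotone, there is a sample of two six-edge polygons at distance at most $r$ for which some curve at distance at least $1/6$ from both is at least as deep as one of them.*

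Collecting more data does not help.

**Corollary 3.5.** *Let $G$ be as in Theorem 3.1(ii), and fix $n\ge4$ and $K>0$. Let $T$ be a measurable $G$-equivariant curve-valued estimator based on any fixed number of i.i.d. curves. Then there are a law $P$ and a ball with $P(B(C,r))\ge1-1/n$ such that, under $P$,*
$$\Pr\{d_{\mathfrak C}(T,C)>Kr\}\ge\frac1{2n+d}.$$

## 4 The Underlying Examples

This section is informal. An invariant depth must be accurate in all the norms $|g\cdot|$, $g\in G$, simultaneously. Each norm, however, aligns two curves by its own reparametrization.

**Two triangles.** The loops $[0,e_1,e_2,0]$ and $[0,e_2,e_1,0]$ have the same unparameterized images under $x_1$, $x_2$ and $x_1+x_2$. A curve with these three images stays in the triangle and visits each of $e_1$ and $e_2$ once. The order of the visits cannot change continuously. So a connected region containing both loops contains a curve that is wrong in one of the three views.

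**A cyclic sample.** Take $n$ small features, such that the $i$-th norm detects only features $i$ and $i+1$. Let $n$ curves show the features in the $n$ cyclic orders. In the $i$-th norm, all curves but one show feature $i$ just before feature $i+1$. No curve agrees with all these majorities. For each majority to lie in a small ball, the absolute position of the features must be hidden. We place them on a periodic motion whose amplitude slowly rises and falls.

**Two units and three.** With two units the relevant norms form a chain, along which $x$ is resolved more finely and $y$ more coarsely. One can align the majority curves along the chain and take $x$ from one end and $y$ from the other. A third unit provides a feature that only the two ends detect, and this closes the chain into a cycle.

## 5 Concluding Remarks

Among closed linear groups with finitely many components, similarity invariance is exactly the most that a monotone, discriminating depth for unparameterized curves can have. Giving up monotonicity allows a uniformly robust depth one more unit of measurement, and nothing else.

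The depths (3.1) and (3.2) are designed to show that these limits are attained. We have not studied their computation or the convergence of their sample values, and their deepest curves need not be unique. The polygons used for Theorem 3.1(ii) have more vertices as $K$ grows, so it would be useful to know the best constant under a bound on the number of vertices. Groups with infinitely many components are covered only through Remark 1.

## References

Bourbaki, N. (1989), *Lie Groups and Lie Algebras, Chapters 1–3*, Springer.

Chen, Z. & Cherapanamjeri, Y. (2023), 'Statistical barriers to affine-equivariant estimation', arXiv:2310.10758.

Condorcet, M. de (1785), *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*, Paris.

Dai, X. & López-Pintado, S. (2023), 'Tukey's depth for object data', *J. Amer. Statist. Assoc.* 118.

Davies, P. L. & Gather, U. (2005), 'Breakdown and groups', *Ann. Statist.* 33, 977–1035.

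Donoho, D. L. & Gasko, M. (1992), 'Breakdown properties of location estimates based on halfspace depth and projected outlyingness', *Ann. Statist.* 20, 1803–1827.

Durocher, S., Leblanc, A. & Szabados, S. (2023), 'Curve stabbing depth: data depth for plane curves', arXiv:2311.07907.

Hsu, D. & Sabato, S. (2016), 'Loss minimization and parameter estimation with heavy tails', *J. Mach. Learn. Res.* 17.

Knapp, A. W. (2002), *Lie Groups Beyond an Introduction*, 2nd edn, Birkhäuser.

Lafaye de Micheaux, P., Mozharovskyi, P. & Vimond, M. (2021), 'Depth for curve data and applications', *J. Amer. Statist. Assoc.* 116; arXiv:1901.00180.

Louvet, G. & Paindaveine, D. (2026), 'Halfspace depth on metric spaces: axioms and geometry', arXiv:2612.28949.

Minsker, S. (2015), 'Geometric median and robust estimation in Banach spaces', *Bernoulli* 21, 2308–2335.

Nemirovski, A. S. & Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

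Tukey, J. W. (1975), 'Mathematics and the picturing of data', *Proc. International Congress of Mathematicians*, Vol. 2, 523–531.

Wang, S., Leblanc, A. & McNicholas, P. D. (2026), 'Curve band depth: a band-based data depth for unparameterized planar curves', arXiv:2609.32648.

Zuo, Y. & Serfling, R. (2000), 'General notions of statistical depth function', *Ann. Statist.* 28, 461–482.

---

# Supplementary Materials

## A Existence of Invariant Depths

### A.1 Proof of Theorem 3.3

For $\sigma=(i,j)\in\mathbb Z^2$, let $d_\sigma$ be the Fréchet distance for $N_{2^i,2^j}$. Order $\mathbb Z^2$ coordinatewise, so that $d_\sigma$ is nonincreasing in $\sigma$. Let $S$ be the nonempty set of $\sigma$ for which some $d_\sigma$-ball $E_\sigma$ of radius $1$ has mass above $1/2$.

By tightness there is a compact $\mathcal K\subset\mathfrak C$ with $P(\mathcal K)>1/2$. Choose $C_\sigma\in E_\sigma\cap\mathcal K$. Any two of the balls $E_\sigma$ meet, so
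$$d_{\sigma\vee\sigma'}(C_\sigma,C_{\sigma'})\le4\qquad(\sigma,\sigma'\in S).\tag{A.1}$$

*1. Finitely many norms.* Let $F\subset S$ be finite and nonempty. List its minimal elements as $\sigma_k=(i_k,j_k)$, with $i_1>\dots>i_p$ and $j_1<\dots<j_p$. By (A.1) and (2.1), we can successively choose representatives $(x_k,y_k)$ of $C_{\sigma_k}$ with
$$\|x_k-x_{k+1}\|_\infty\le5\cdot2^{i_k},\qquad\|y_k-y_{k+1}\|_\infty\le5\cdot2^{j_{k+1}}.$$
Let $Z_F$ be the curve represented by $(x_p,y_1)$. Summing geometric series gives
$$\|x_p-x_k\|_\infty\le10\cdot2^{i_k},\qquad\|y_1-y_k\|_\infty\le10\cdot2^{j_k}.$$
Every $\sigma\in F$ lies above some $\sigma_k$. Hence, by (A.1), $d_\sigma(Z_F,C_\sigma)\le14$ for all $\sigma\in F$.

*2. Passage to the limit.* Let finite sets $F_l$ increase to $S$, and let $(x^l,y^l)$ represent $Z_{F_l}$. The curves represented by $x^l$ and by $y^l$ lie in the two projections of $\mathcal K$, which are compact. So along a subsequence there are paths $x,y$ and increasing homeomorphisms $\phi_l,\psi_l$ with
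$$\|x^l-x\circ\phi_l\|_\infty\to0,\qquad\|y^l-y\circ\psi_l\|_\infty\to0 .$$
Reparametrizing by the inverse of $(\phi_l+\psi_l)/2$, we may assume $\phi_l(t)+\psi_l(t)=2t$. Both maps are then $2$-Lipschitz. By the Arzelà–Ascoli theorem, a further subsequence of $Z_{F_l}$ converges to a curve $Z$. It satisfies $d_\sigma(Z,C_\sigma)\le14$ for all $\sigma\in S$.

*3. Arbitrary balls.* By homogeneity take $r=1$. Choose $\sigma=(i,j)$ with $2^i\in[a,2a)$ and $2^j\in[b,2b)$. The ball $B_N(C,1)$ lies in the unit $d_\sigma$-ball around $C$. So $\sigma\in S$, and this ball meets $E_\sigma$. Thus $d_\sigma(C_\sigma,C)\le3$, and $d_N(Z,C)\le2d_\sigma(Z,C)\le34$. ∎

### A.2 Proof of Theorem 3.1(i)

The function $m_N$ is finite and $1$-Lipschitz for $d_N$. Since majority balls meet,
$$d_N(C,C')\le m_N(C)+m_N(C').\tag{A.2}$$

The group $G$ permutes the norms $N_{a,b}$, so $D_2$ is $G$-invariant. It is clearly translation invariant. Each ratio in (3.1) is continuous if $s_N>0$, and is the indicator of a closed set if $s_N=0$. So $D_2$ is upper semicontinuous. By (A.2) it vanishes at infinity.

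The curve $Z$ of Theorem 3.3 satisfies $m_N(Z)\le35\,m_N(C)$ for all $C$ and all $N=N_{a,b}$. Therefore $D_2(Z|P)\ge1/35$.

Now let $D_2(Z'|P)\ge1/35$ and $P(B(C,r))>1/2$. For $N=N_{1,1}$ we have $s_N\le m_N(C)\le r$, so (A.2) gives $d_N(Z',C)\le36r$. Hence $d_{\mathfrak C}(Z',C)\le36\sqrt2\,r$. ∎

### A.3 Proof of Theorem 3.2(i)

The set $A$ is nonempty. This is clear if $s>0$, and follows from $m(Z)\le35s$ if $s=0$. By (A.2) its diameter is at most $4s$.

The depth $D_1$ is invariant under similarities and translations. Write $D_1=\varphi(O)$. Then $\varphi(0)=1$. On $(0,\infty)$ the function $\varphi$ is continuous, nonincreasing, less than $1$, and tends to $0$. It is strictly decreasing unless $P$ is a point mass. So $D_1$ is upper semicontinuous and vanishes at infinity.

Each nonempty proper region has the form $\{d_{\mathfrak C}(\cdot,A)\le t\}$ with $t\ge3s$. If $t=0$, it is a single curve. If $t>0$, it is the closure of the union of the open balls of radius $t$ centered in $A$, because $\mathfrak C$ is a length space. These balls are connected, and they meet pairwise since $4s<2t$. So $D_1$ is monotone.

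If $P(B(C,r))>1/2$, then $s\le r$, and (A.2) gives $A\subset B(C,3r)$. Thus the deepest region $\{O=0\}$ lies in $B(C,6r)$.

For a sample of diameter $\delta>0$, the same argument gives $s\le\delta$ and $A\subset B(X_i,3\delta)$ for every observation $X_i$. A curve $C$ at distance more than $6\delta$ from the sample has $d_{\mathfrak C}(C,A)>3\delta$. So $O(C)>3\delta-3s\ge O(X_i)$, and $D_1$ is discriminating. ∎

## B Reduction to Three Families of Seminorms

Let $\mathcal N$ be a family of seminorms. An *$\mathcal N$-ball* is a ball $B_N(C,r)$ with $N\in\mathcal N$ and $C$ symmetric. Its *$K$-enlargement* is $B_N(C,Kr)$. Each of the following properties asserts the existence of one constant $K\ge1$.

- **$(H_n)$** Given $n$ symmetric polygons and finitely many $\mathcal N$-balls, each containing at least $n-1$ of them, the $K$-enlargements have a common point.
- **$(S)$** Given two symmetric polygons and finitely many $\mathcal N$-balls containing both, the two lie in one connected component of the intersection of the $K$-enlargements.

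Let $\mathcal N_G$ be the family of norms $v\mapsto|gv|$, $g\in G$.

**Lemma B.1.** *Let $D$ be $G$-invariant. If $D$ is $(1/n)$-robust on samples of $n$ symmetric polygons, then $\mathcal N_G$ has $(H_n)$. If $D$ is monotone and discriminating on samples of two symmetric polygons, then $\mathcal N_G$ has $(S)$.*

*Proof.* For $N=|g\cdot|$, the map $g$ sends $B_N(C,r)$ to $B(gC,r)$, and it sends the regions of $P$ to those of $gP$. In the first case each enlargement therefore contains a nonempty region of $P$. Finitely many nonempty regions have a common point, because regions are nested.

In the second case let the polygons be $X\ne Y$. The region of level $\min(D(X|P),D(Y|P))$ is connected and contains both. If $X,Y\in B_N(C,r)$, discrimination applied to $gP$ places this region in $B_N(C,(2K+1)r)$. ∎

**Lemma B.2.** *Let $G$ be closed with finitely many components, and let $k\in\{1,2\}$. If every $g\in G$ is diagonalizable over $\mathbb C$, with eigenvalues of at most $k$ distinct moduli, then $G$ is a $k$-unit group.*

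*Proof.* We use the Levi decomposition and three standard facts (Bourbaki, 1989, Ch. I; Knapp, 2002, Chs. IV and VI).

- If $\mathfrak r$ is the radical of a matrix Lie algebra $\mathfrak g$, then $[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices.
- A noncompact real semisimple matrix Lie algebra contains a copy of $\mathfrak{sl}_2(\mathbb R)$, hence a nonzero nilpotent matrix.
- A connected Lie group with compact semisimple Lie algebra is compact.

Let $\mathfrak g$ be the Lie algebra of $G$. Each $M\in\mathfrak g$ is diagonalizable over $\mathbb C$, because $e^M$ is. So $\mathfrak g$ contains no nonzero nilpotent matrix. Consequently $\mathfrak g=\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ the center and $\mathfrak s$ compact semisimple. The identity component $G^0$ is the product of $\exp\mathfrak z$ and a compact group.

Diagonalize $\mathfrak z$ simultaneously over $\mathbb C$, and group the weights by their real parts. This gives a real decomposition of $\mathbb R^d$. For generic $M\in\mathfrak z$, the matrix $e^M$ has as many eigenvalue moduli as there are summands. So there are at most $k$ summands. The group $G$ normalizes $\mathfrak z$ and hence permutes them, while $G^0$ preserves each.

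Let $G_1$ be the stabilizer of the first summand $V_1$. Restrict its elements to $V_1$ and rescale them by positive factors to have determinant $\pm1$. This homomorphism has bounded image on $G^0$, hence on $G_1$, in which $G^0$ has finite index. The image therefore preserves a Euclidean norm on $V_1$.

If there is a second summand $V_2$ and no element exchanges the two, treat $V_2$ in the same way. If $g_0\in G$ exchanges them, transport the norm from $V_1$ to $V_2$ by $g_0$. Every restriction of an element of $G$ to a summand is then a similarity, since composing it with $g_0^{\pm1}$ as needed gives the restriction of an element of $G_1$ to $V_1$. ∎

**Lemma B.3.** *Each of $(H_n)$ and $(S)$ passes to a family $\mathcal M$ of seminorms on $W$ in the following two situations.*

(a) *A family $\mathcal N$ on $V$ has the property, and $\iota:W\to V$, $\pi:V\to W$ are linear with $\pi\iota=\mathrm{id}$. There is a constant $A$ such that each $M\in\mathcal M$ admits $N\in\mathcal N$ and $c>0$ with $cN\circ\iota\le M$ and $M\circ\pi\le AcN$.*

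(b) *Families $\mathcal N_\Lambda$ on $W$ have the property with a common constant, and each $M\in\mathcal M$ is the pointwise limit, as $\Lambda\to\infty$, of seminorms $N_\Lambda\in\mathcal N_\Lambda$ with $N_\Lambda\ge M$.*

*Proof.* (a) We have $\iota B_M(C,r)\subset B_N(\iota C,r/c)$ and $\pi B_N(\iota C,Kr/c)\subset B_M(C,AKr)$. Also, $\pi$ acts continuously on curves.

(b) The convergence is uniform on bounded sets. So for large $\Lambda$ the ball $B_{N_\Lambda}(C,2r)$ contains those sample curves that lie in $B_M(C,r)$. One $\Lambda$ serves for finitely many balls. Finally, $B_{N_\Lambda}(C,2Kr)\subset B_M(C,2Kr)$. ∎

We now define three families:

- $\mathcal L$ consists of all $|\ell|$, with $\ell$ a nonzero linear form on $\mathbb R^2$.
- $\mathcal B$ consists of $|x_1|$, $|x_2|$ and $\max(|x_1|,|x_2|)$ on $\mathbb R^2$.
- $\mathcal T$, for given $\alpha_1,\alpha_2>0$, consists of the following norms on $\mathbb R^3$:
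$$\|x\|_t=\max\big(e^{\alpha_1t}|x_1|,\ |x_2|,\ e^{-\alpha_2t}|x_3|\big),\qquad t\in\mathbb R.$$

**Lemma B.4.** *Let $G$ be any subgroup of $GL_d(\mathbb R)$ and let $g\in G$. Each of $(H_n)$ and $(S)$ passes from $\mathcal N_G$*

(a) *to $\mathcal T$, for some $\alpha_1,\alpha_2$, if $g$ is diagonalizable over $\mathbb C$ with at least three eigenvalue moduli;*

(b) *to $\mathcal B$, if $g$ is diagonalizable over $\mathbb C$ with at least two eigenvalue moduli;*

(c) *to $\mathcal L$, if $g$ is not diagonalizable over $\mathbb C$.*

*Proof.* Let $o$ act as $\lambda/|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of $g$. It is a real matrix that commutes with $g$, and its integer powers are bounded. Put $h=o^{-1}g$. Its eigenvalues are the moduli $|\lambda|$, and it is diagonalizable exactly when $g$ is diagonalizable over $\mathbb C$. The norms $|g^t\cdot|$ and $|h^t\cdot|$ are equivalent uniformly in $t\in\mathbb Z$.

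Let $W$ be a sum of Jordan blocks of $h$, with any norm $\|\cdot\|$. The projection onto $W$ along the other blocks commutes with $h$. By Lemma B.3(a), the property passes to the norms $\|h^t\cdot\|$ on $W$, and to any family uniformly equivalent to positive multiples of them.

(a) Let $W$ be spanned by eigenvectors for $\lambda_1>\lambda_2>\lambda_3$. Take $\alpha_1=\log(\lambda_1/\lambda_2)$ and $\alpha_2=\log(\lambda_2/\lambda_3)$, and round $t$ to an integer.

(b) Two eigenvectors give, in the same way, all the norms $\max(|x_1|/a,|x_2|/b)$. Now apply Lemma B.3(b).

(c) Let $W$ be a Jordan block of size $k+1\ge2$. Up to a scalar factor and a change of basis, $h$ acts on it as the shift $v(s)\mapsto v(s+1)$ on the space $\Pi_k$ of polynomials of degree at most $k$. Rounding $t$ again, the property holds for the norms $\max_j|v^{(j)}(t)|$, $t\in\mathbb R$.

The substitution $v(s)=w(s/\Lambda)$ is a linear automorphism of $\Pi_k$. It gives the property, with the same constant, for each family
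$$\big\{w\mapsto\max_j\Lambda^{-j}|w^{(j)}(\sigma)|:\ \sigma\in\mathbb R\big\},\qquad\Lambda\ge1 .$$
By Lemma B.3(b), it holds with some constant $K$ for the seminorms $|w(\sigma)|$ on $\Pi_k$. Denote balls for evaluation at $\sigma$ by $B_\sigma$.

It remains to pass from $\Pi_k$ to the plane $\Pi_1$. If $k\ge2$, let $q(s)=\prod_{j=1}^{k-1}(s-j)$. Put $\iota p=qp$, and let $\pi w$ be the quotient in the division of $w$ by $q$. The remainder is the Lagrange interpolant of $w$ at the roots of $q$. Therefore
$$|q(\sigma)\,\pi w(\sigma)|\le|w(\sigma)|+c_\sigma\max_{1\le j<k}|w(j)|\tag{B.1}$$
for a constant $c_\sigma$.

Take a sample in $\Pi_1$ and finitely many balls $B_\sigma(C,r)$ with $q(\sigma)\ne0$. Replace them by the balls $B_\sigma(\iota C,|q(\sigma)|r)$. Add the $k-1$ balls $B_j(0,\zeta)$, which contain the whole image of the sample under $\iota$. For small $\zeta$, (B.1) shows that $\pi$ maps the intersection of the $K$-enlargements into every $B_\sigma(C,(K+1)r)$.

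So the property holds for the evaluations on $\Pi_1$ at all but finitely many points. Up to scalars, these are all nonzero forms outside finitely many directions. Any finite set of nonzero forms can be rotated away from those directions, together with the sample and the balls. Hence $\mathcal L$ has the property. ∎

## C Counterexamples for the Three Families

### C.1 Cyclic Samples

A *loop* is a polygonal curve that starts and ends at $0$. It may be constant.

**Lemma C.1.** *Let $n\ge2$ and $\rho>0$, and let $F_j,F_j^*$ be loops, $j\in\mathbb Z/n$. Given finitely many seminorms, there are symmetric polygonal curves $X_\theta$, $\theta\in\mathbb Z/n$, with the following properties.*

(i) *The first half of $X_\theta$ is a concatenation of loops $sF_j$ with $0\le s\le1$ and of the loops $F^*_{\theta+1},\dots,F^*_{\theta+n}$. The starred loops occur once each, in this order. The second half is the reversal of the first.*

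(ii) *Suppose that $J=\{i\}$, or that $J=\{i,i+1\}$ and $\theta,\theta'\ne i$. Then each given seminorm $N$ satisfies*
$$d_N(X_\theta,X_{\theta'})\le\rho+2\max_{j\notin J}d_N(F_j,F_j^*).$$

*Proof.* Let $R$ be the concatenation $F_1\cdots F_n$, and let $R^j$ be $R$ with $F_j$ replaced by $F_j^*$. For a large integer $L$, set
$$w(k)=\big(1-\operatorname{dist}(k,\{1,\dots,n\})/L\big)_+,\qquad k\in\mathbb Z .$$
Put $R_k=R^{\theta+k}$ for $1\le k\le n$, and $R_k=R$ otherwise. The first half of $X_\theta$ is the concatenation of the loops $w(k)R_k$ in increasing order of $k$. Only finitely many of them are nonconstant. This gives (i).

For (ii) it suffices to compare first halves. In both curves, replace $F_j^*$ by $F_j$ for all $j\notin J$. This moves each curve by at most $\max_{j\notin J}d_N(F_j,F_j^*)$.

If $\theta\ne i$, the round $R^{i+1}$ directly follows $R^i$. So in both cases of (ii), the two modified sequences of rounds are shifts of each other by some $l$ with $|l|<n$. The modified curves are therefore concatenations of $w(k)R'_k$ and of $w(k+l)R'_k$, for one sequence $(R'_k)$. Their distance is at most $n/L$ times the maximum of $N$ on the loops. This is at most $\rho$ for large $L$. ∎

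### C.2 Three Units

**Lemma C.2.** *For all $\alpha_1,\alpha_2>0$ and $n\ge4$, the family $\mathcal T$ does not have $(H_n)$.*

*Proof.* Fix $K$. Let $\nu_0=\alpha_1\alpha_2/(\alpha_1+\alpha_2)$ and $\nu_1=\min(\alpha_1,\alpha_2)$, so that $\nu_0<\nu_1$. Put
$$\kappa=e^{-\nu_1T},\qquad\lambda=e^{-(\nu_1-\nu_0)T/2},\qquad b=\kappa/\lambda,$$
with $T$ so large that $3K\lambda<1/4$. Note that $\kappa\le\lambda<1/4$, $\kappa\le b$ and $be^{\nu_0T}=\lambda$.

*1. The loops.* For $1\le j\le n-1$, let $a_j=e^{-\alpha_1jT}$ and $c_j=e^{\alpha_2jT}$, and put
$$F_j=[0,\ a_je_1,\ 0,\ c_je_3,\ 0],\qquad F_j^*=[0,\ a_je_1,\ a_je_1+c_je_3,\ c_je_3,\ 0],$$
$$f_j(x)=\min(x_1/a_j,\ x_3/c_j).$$
Let $F_0$ be constant, $F_0^*=[0,be_2,0]$ and $f_0(x)=x_2/b$. Each $f_j$ takes the value $1$ on $F_j^*$. It is at most $\kappa$ on all other starred loops and on all loops $sF_l$.

Let $\omega(u)=\min(e^{\alpha_1u},e^{-\alpha_2u})$. For $j\ge1$, the loops $F_j$ and $F_j^*$ can be parametrized to have equal first coordinates. They can also be parametrized to have equal third coordinates. Hence
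$$d_{\|\cdot\|_t}(F_j,F_j^*)\le\omega(t-jT).$$
Also, $f_j$ is Lipschitz for $\|\cdot\|_t$ with constant $1/\omega(t-jT)$. For $j=0$, both statements hold with $b$ in place of $\omega(t-jT)$.

*2. The norms.* Let $t_i=\big(i+\frac{\alpha_1}{\alpha_1+\alpha_2}\big)T$, and define
$$N_0=\frac{\|\cdot\|_T}{\kappa},\qquad N_i=\frac{\|\cdot\|_{t_i}}{b}\quad(1\le i\le n-2),\qquad N_{n-1}=\frac{\|\cdot\|_{(n-1)T}}{\kappa}.$$
We have $\omega(0)=1$, and $\omega(u)\le\kappa$ for $|u|\ge T$. Moreover,
$$\omega(t_i-iT)=\omega(t_i-(i+1)T)=e^{-\nu_0T}.$$
Step 1 now gives, for every $i\in\mathbb Z/n$:

- $d_{N_i}(F_j,F_j^*)\le1$ for $j\ne i,i+1$;
- $f_i$ and $f_{i+1}$ are $\lambda$-Lipschitz for $N_i$.

Apply Lemma C.1 with $\rho=1$, and let $Y_i=X_{i+1}$. The ball $B_{N_i}(Y_i,3)$ is a $\mathcal T$-ball, and it contains every $X_\theta$ with $\theta\ne i$.

*3. The contradiction.* Suppose that a curve with representative $z$ lies in all the $K$-enlargements. Fix $i$. By (2.1), $Y_i$ has a representative $y$ with $|f_j(z)-f_j(y)|<1/4$ throughout, for $j=i,i+1$.

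The path $y$ reaches $f_i=1$ before it first enters $F_{i+1}^*$. So $f_i(z)$ exceeds $1/2$ at a time up to which $f_{i+1}(z)<1/2$. The times $\tau_i=\min\{t:f_i(z(t))\ge1/2\}$ therefore exist and satisfy $\tau_i<\tau_{i+1}$ for all $i\in\mathbb Z/n$. This is impossible. ∎

### C.3 Linear Forms

**Lemma C.3.** *Let $0<\eta\le1/2$ and $\zeta=\eta/9$. For $i\in\mathbb Z/p$, let $\ell_i$ be linear forms, $\mu_i=(\ell_i+2\ell_{i+1})/3$, and $Y_i$ curves such that:*

(a) *$|\ell_i|\le1+\eta$ along $Y_i$, and the times at which $\ell_i>1$ form a union of two nonempty intervals;*

(b) *along $Y_i$, the form $\mu_i$ takes in order a value $\ge1+\eta/4$, the value $0$, a value $\ge1+7\eta/12$, the value $0$, and a value $\ge1+7\eta/12$.*

*Then no curve $Z$ satisfies $d_{|\ell_i|}(Z,Y_i)<\zeta$ and $d_{|\mu_i|}(Z,Y_i)<\zeta$ for all $i$.*

*Proof.* Let $z$ represent such a curve. By (a) and (2.1), there are sets $I_i$, each a union of two nonempty intervals, such that
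$$|\ell_iz|<1+10\zeta\ \text{ everywhere},\qquad\ell_iz>1-\zeta\ \text{ on }I_i,\qquad\ell_iz<1+\zeta\ \text{ off }I_i .$$
Fix $i$. By (b) there are times $t_1<\dots<t_5$ such that $\mu_iz>1+\zeta$ at $t_1$, $\mu_iz<\zeta$ at $t_2,t_4$, and $\mu_iz>1+17\zeta/4$ at $t_3,t_5$.

At $t_3$ and $t_5$ we get $2\ell_{i+1}z=3\mu_iz-\ell_iz>2+11\zeta/4$. So both times lie in $I_{i+1}$. On $I_{i+1}$ we have $3\mu_iz>1-12\zeta\ge6\zeta$. So $t_2,t_4\notin I_{i+1}$.

Thus $t_3$ and $t_5$ lie in different intervals of $I_{i+1}$, and both intervals come after $t_2$. At $t_1$, one of $\ell_iz$ and $\ell_{i+1}z$ exceeds $1+\zeta$, so $t_1\in I_i$. Hence $\inf I_i<\inf I_{i+1}$ for all $i\in\mathbb Z/p$, which is impossible. ∎

**Lemma C.4.** *Let $n\ge4$ and $\rho>0$. In each of the cases*

(a) *$d=2$, $p=2n$ and $\eta=1/\cos(\pi/n)-1$,*

(b) *$n\le e^{(d-1)/160000}$, $p=n$ and $\eta=1/2$,*

*there are symmetric polygons $X_\theta$ in $\mathbb R^d$, $\theta\in\mathbb Z/n$, and forms $\ell_i$, $i\in\mathbb Z/p$, such that Lemma C.3 applies with $Y_i=X_{i+1}$. Moreover $|\ell_i|\le1+\eta$ along every $X_\theta$, and*
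$$d_{|\ell|}(X_\theta,Y_i)\le\rho\qquad\text{for }\ell\in\{\ell_i,\mu_i\}\text{ and }\theta\not\equiv i\pmod n.\tag{C.1}$$
*In particular, $\mathcal L$ does not have $(H_n)$.*

*Proof.* In each case we apply Lemma C.1. For (C.1) it suffices that $d_{|\ell|}(F_j,F_j^*)=0$ whenever $\ell\in\{\ell_i,\mu_i\}$ and $j\not\equiv i,i+1\pmod n$.

(a) Let $\delta=\pi/n$, so that $\eta\le\sqrt2-1$. For $i\in\mathbb Z/2n$, put $u_i=(\cos i\delta,\sin i\delta)$, $\ell_i=\langle u_i,\cdot\rangle$ and $c_i=u_i/\cos\delta$. For $0\le j<n$, let
$$F_j^*=[0,\ u_{j-1},\ c_j,\ u_{j+1},\ 0,\ -u_{j-1},\ -c_j,\ -u_{j+1},\ 0],$$
and obtain $F_j$ by deleting the vertices $\pm c_j$.

Up to a positive factor, each of $\ell_i,\mu_i$ is a form $\ell=\langle(\cos\phi,\sin\phi),\cdot\rangle$ with $\phi\in[i\delta,(i+1)\delta]$. With $\psi=\phi-j\delta$,
$$\ell(c_j-u_{j-1})=\tan\delta\,\sin(\psi+\delta),\qquad\ell(u_{j+1}-c_j)=\tan\delta\,\sin(\psi-\delta).$$
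The product is $\tan^2\delta\,(\sin^2\psi-\sin^2\delta)$, which is nonnegative when $j\not\equiv i,i+1\pmod n$. So $\ell(c_j)$ lies between $\ell(u_{j-1})$ and $\ell(u_{j+1})$, and $d_{|\ell|}(F_j,F_j^*)=0$.

All vertices of $X_\theta$ lie in the unit disc, except the $2n$ points $c_j$, which occur twice each. We have $\ell_i(c_i)=1+\eta$, $\ell_i(c_{i\pm1})=1$, and $\ell_i(c_j)\le1$ for $j\ne i$. This gives condition (a) of Lemma C.3.

The curve $Y_i$ visits $c_i,0,c_{i+1},0,c_{i+1}$ in this order. Since $\mu_i(c_i)=1+\eta/3$ and $\mu_i(c_{i+1})=1+2\eta/3$, condition (b) holds too.

Given $K$, choose $\rho<\zeta/K$. The balls of radius $\rho$ in (C.1) then violate $(H_n)$. There are only $2n$ of them, because $\ell_{i+n}=-\ell_i$.

(b) Choose unit vectors $v_j\in\mathbb R^{d-1}$, $j\in\mathbb Z/n$, with pairwise inner products at most $1/200$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. On $\mathbb R\times\mathbb R^{d-1}$ put
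$$\ell_i(x_0,x)=x_0+\langle v_i,x\rangle,\qquad e=(1,0),\qquad c_j=\big(\tfrac12,\ 0.99\,v_j+0.49\,(v_{j-1}+v_{j+1})\big).$$
Then $\ell_i(c_i)\in[1.48,1.5]$ and $\ell_i(c_{i\pm1})\in[0.98,1]$. All other values $\ell_i(c_j)$ lie in $[0.49,0.51]$.

Take $F_j=[0,e,0]$ and $F_j^*=[0,c_j,e,0]$. For $\ell\in\{\ell_i,\mu_i\}$ and $j\ne i,i+1$, we have $0\le\ell(c_j)\le1=\ell(e)$. So $d_{|\ell|}(F_j,F_j^*)=0$. Condition (a) of Lemma C.3 holds as before. Condition (b) follows from $\mu_i(c_i)\ge1.14$ and $\mu_i(c_{i+1})\ge1.31$. ∎

### C.4 Disconnected Intersections

For a curve $Z$ with representative $z$, let
$$\Phi(Z)=\max_{s\le t\le u}\ \min\big(z_1(s),\,z_2(t),\,z_1(u)\big).$$
This does not depend on the representative, and $\Phi$ is $1$-Lipschitz.

**Lemma C.5.** *Let $0<\eta\le1/2$. Suppose that $x_1+x_2\le1+\eta$ along a curve $X$ and that, for $j=1,2$, the coordinate $x_j$ reaches $1+\eta$ during each excursion above $1$. If*
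$$d_{|x_1|}(Z,X)<\eta/3,\qquad d_{|x_2|}(Z,X)<\eta/3,\qquad d_{|x_1+x_2|}(Z,X)<1/6,$$
*then $\Phi(Z)\ne1+\eta/2$.*

*Proof.* By (2.1) there are sets of times $I_j$ such that $z_j>1-\eta/3$ on $I_j$ and $z_j<1+\eta/3$ off $I_j$. Moreover $z_j>1+2\eta/3$ somewhere in each component of $I_j$. Since $z_1+z_2<5/3\le2-2\eta/3$, the sets $I_1$ and $I_2$ are disjoint.

If $\Phi(Z)\ge1+\eta/3$, there are $s\le t\le u$ with $s,u\in I_1$ and $t\in I_2$. The three components containing these times are disjoint and occur in the same order. Hence $\Phi(Z)>1+2\eta/3$. ∎

**Lemma C.6.** *Neither $\mathcal L$ nor $\mathcal B$ has $(S)$.*

*Proof.* Fix $K$. In each case we give curves $X,Y$ with $\Phi(X)=1+\eta$ and $\Phi(Y)\le1$. We also give three balls around $X$ that contain $Y$, such that Lemma C.5 applies throughout the intersection of their enlargements. Continuity of $\Phi$ then contradicts $(S)$.

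For $\mathcal L$, take $\eta=1/2$ and
$$X=\tfrac32[0,e_1,e_2,0,e_2,e_1,0],\qquad Y=\tfrac32[0,e_2,e_1,0,e_1,e_2,0].\tag{C.2}$$
These curves are at distance zero for $|x_1|$, $|x_2|$ and $|x_1+x_2|$. Take the three corresponding balls of radius $1/(7K)$.

For $\mathcal B$, let $\eta=1/(40K)$ and $\rho=\eta/(4K)$. Apply Lemma C.1 with $n=2$, $F_j=[0,e_j,0]$ and $F_j^*=(1+\eta)F_j$, for $j=1,2$. Put $X=X_0$ and $Y=X_1$. Their distance is at most $\rho$ for $|x_1|$ and for $|x_2|$, and at most $3\eta$ for the maximum norm. Take the balls with these radii. On the enlargement of the last one, $d_{|x_1+x_2|}(Z,X)\le6K\eta<1/6$.

In both cases the excursions above $1$ occur in the coordinate order $1,2,2,1$ along $X$ and $2,1,1,2$ along $Y$. This gives the stated values of $\Phi$. ∎

## D Proofs of the Impossibility Results

**Theorem 3.1(ii).** By Lemma B.2, some $g\in G$ is not diagonalizable or has at least three eigenvalue moduli. If a $(1/n)$-robust invariant depth existed, Lemmas B.1 and B.4 would give $(H_n)$ for $\mathcal L$ or for $\mathcal T$. This contradicts Lemma C.4 or Lemma C.2. ∎

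**Theorem 3.2(ii).** By Lemma B.2, some $g\in G$ is not diagonalizable or has at least two eigenvalue moduli. Lemmas B.1 and B.4 would give $(S)$ for $\mathcal L$ or for $\mathcal B$. This contradicts Lemma C.6. ∎

**Remark 1.** The assumptions on $G$ enter only through Lemma B.2. The proof of Lemma B.1 is unchanged if the regions are subsets of the rectifiable curves of positive length. ∎

**Remark 2.** Section A applies to unoriented curves, since (2.1) remains true when $\beta_2$ may also be reversed. In Step 2 of Section A.1, use the compact set of both orientations of the curves in $\mathcal K$.

For the negative parts, pull a depth for unoriented curves back to $\mathfrak C$. Distances to a symmetric curve do not depend on orientation. A connected set of unoriented curves that contains a symmetric curve $X$ has connected preimage. Indeed, let $U$ be a relatively open and closed subset of the preimage that contains $X$. The intersection of $U$ with its reversal is open, closed, nonempty and invariant, so it is the whole preimage. The proof of Lemma B.1 therefore still gives $(H_n)$ and $(S)$. ∎

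**Theorem 3.4.** Regard plane examples as lying in the first two coordinates of $\mathbb R^d$. Complete a nonzero form $\ell$ to a basis $\ell,\ell'_2,\dots,\ell'_d$ of the dual space, and put
$$g_\ell=(\ell,\ \kappa\ell'_2,\dots,\kappa\ell'_d)\in GL_d(\mathbb R),\qquad\kappa>0 .$$
Then $d_{\mathfrak C}(g_\ell C,g_\ell C')\ge d_{|\ell|}(C,C')$. For fixed curves, the left side tends to the right side as $\kappa\to0$.

(i) Let $P$ be the sample of Lemma C.4 with $\rho=r/2$. Choose $\kappa$ so small that, for all $i$ and $\ell\in\{\ell_i,\mu_i\}$, the sample $g_\ell P$ lies in the Euclidean ball of radius $2$ and has $n-1$ curves in $B(g_\ell Y_i,r)$.

Suppose that each of these samples had a nonempty region whose curves are all at distance less than $\zeta$ from $g_\ell Y_i$. The corresponding regions of $P$ would have a common point, contradicting Lemma C.3. So one of the samples has the asserted property with distance $\zeta$. In case (a), $\zeta\ge\pi^2/(18n^2)>1/(2n^2)$. In case (b), $\zeta=1/18$.

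(ii) Let $P$ be the sample (C.2). Its region of level $\min(D(X|P),D(Y|P))$ is connected, so it contains a curve $Z$ with $\Phi(Z)=5/4$. By Lemma C.5, some $\ell\in\{x_1,x_2,x_1+x_2\}$ satisfies
$$d_{|\ell|}(Z,X)=d_{|\ell|}(Z,Y)\ge1/6 .$$
For small $\kappa$, the sample $g_\ell P$ and the curve $g_\ell Z$ are as required. ∎

**Corollary 3.5.** Lemmas C.2 and C.4(a) use at most $2n$ balls. The reductions in Lemma B.4 replace each ball by one ball and add fewer than $d$ others. So for the given $K$ there are a sample $P_0$ of $n$ polygons and at most $2n+d$ $\mathcal N_G$-balls, each of mass at least $1-1/n$, whose $K$-enlargements have no common point.

Under sampling from $P_0$, the estimator $T$ misses one fixed enlargement $B_{|g\cdot|}(C_0,Kr)$ with probability at least $1/(2n+d)$. By equivariance, $P=gP_0$ and $C=gC_0$ have the stated property. ∎
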